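# On the Variance Dynamics of Real-Coded Genetic Algorithms in Linear Fitness Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beyer and Deb calculated how the expected population variance of a real-coded genetic algorithm evolves without selection. In this paper the calculation is extended to the complete cycle of crossover and selection, without mutation, on a one-dimensional linear fitness function. Let $k\ge2$ be the truncation ratio or tournament size, and let $\xi$ be the random weight that crossover gives to a parent. We show that the long-run growth factor of the expected variance tends, with increasing population size, to

$$\rho=\inf_{p\ge2}\big(2k\,\mathrm E[\max(\xi,0)^p]\big)^{2/p}.$$

This is proved for simulated binary crossover (SBX, $\eta>1$), blend crossover (BLX, $\alpha>0$) and fuzzy recombination (FR) under truncation selection, and for SBX under tournament selection. For BLX and FR under tournament selection, $\rho$ is proved to be a lower bound. A sharp threshold follows: if the better half of a large population is selected, BLX-$\alpha$ diverges for $\alpha>\alpha_c\approx0.121$ and stalls on the slope for $\alpha<\alpha_c$. The threshold without selection is $0.366$.

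**Keywords**

Self-adaptation, Population variance, Linear fitness landscapes, Truncation selection, Tournament selection, Real-parameter crossover

## I. Introduction

Real-parameter crossover operators such as SBX [3], BLX [4] and FR [5] scatter the children in proportion to the distance between their parents. A genetic algorithm (GA) using them takes its step size from the population. On a slope this step size should grow exponentially, and Beyer and Deb [1, Proposition 3] postulated such growth as a requirement for self-adaptation (see also [2]).

Their main result concerns flat landscapes. For population size $\lambda$ and spread factor $\beta$, one generation multiplies the expected variance by

$$\tfrac12\big(1-2/\lambda+\mathrm E\beta^2\big) \tag{1}$$

[1, Eqs. (39), (40)]. They treated linear landscapes only for an evolution strategy, and they left open the variance calculation for selection and crossover together.

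Related work covers other parts of the problem. Nomura [6] described the action of crossover on infinite populations. Linear landscapes have been analyzed for self-adaptive evolution strategies by Hansen [7], and for algorithms that refit a normal distribution in each generation in [8], [9]. Borghi [10] proves a mean-field approximation for GAs with mutation, and Malo et al. [11] combine the effects of operators in a limit of small time steps. Brandenberger, Doron-Arad and Mossel [12] find a transition to exponential progress for recombination with fixed nonnegative coefficients under an optimal choice of operations. To our knowledge, the counterpart of (1) under selection has not been determined for any of the three operators.

We determine it for large populations. It is governed by the few individuals far ahead of the rest. Such an individual has on average $2k$ children, and each child's lead is about $\xi$ times the parent's. The logarithms of the leads thus resemble a branching random walk, and our formula has the form of the Hammersley–Kingman–Biggins speed [13]–[15]. Speeds of this form are familiar from branching random walks with selection [16]. The same kind of moment function appears for random linear recursions without selection [17], [18].

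A GA differs from a branching random walk because every child has two parents, and improving one parent can worsen the child. One must therefore show that the bulk of the population does not spread faster than its leaders predict. We do this with moment inequalities that hold for every parental population.

Section II defines the algorithm and states the results. Sections III and IV prove the upper and lower bounds. Section V evaluates the formula for the three operators, and Section VI compares it with the flat case.

## II. The Algorithm and Its Behavior in Linear Fitness Landscapes

Individuals are real numbers, and larger numbers are fitter. This also describes the fitness values in two multi-dimensional situations: a linear fitness function with the same spread factor in all coordinates, and a linear function of one coordinate with coordinate-wise crossover. We write $x_+=\max(x,0)$ and $\mathrm E[Z;A]=\mathrm E[Z\mathbf 1_A]$.

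### A. Crossover operators

The state at generation $g$ is the distribution $\nu_g$ from which parents are drawn. The initial distribution $\nu_0$ is fixed, has bounded support, and is not a point mass. A generation consists of $\lambda/2$ independent matings. As in [1], each draws $X_1,X_2$ independently from $\nu_g$, draws an independent $\beta$, and produces the two children

$$\tfrac12(X_1+X_2)\pm\tfrac12\beta(X_1-X_2).$$

Let $\xi=(1\pm\beta)/2$ with a fair independent sign. Then $\xi$ and $1-\xi$ have the same law, and each child is distributed as

$$Y=\xi X_1+(1-\xi)X_2 .$$

Equivalently, $Y=v+\xi(u-v)$ in law, where $u\ge v$ are the ordered parents.

Throughout, **$\beta$ has a density, $\mathrm E\beta^2<\infty$, and $\mathrm P(|\beta|>1)>0$.** The standard examples are the following.

1. SBX with $\eta>1$: the density of $\beta$ is $\frac{\eta+1}2\beta^\eta$ on $[0,1]$ and $\frac{\eta+1}2\beta^{-\eta-2}$ on $(1,\infty)$. For $\eta\le1$, the factor (1) is already infinite.
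2. BLX with $\alpha>0$: $\xi$ is uniform on $[-\alpha,1+\alpha]$.
3. FR with $d>0$: $\beta$ has the symmetric triangular density on $[1-2d,1+2d]$.

### B. Selection operators

Let $\pi_g$ be the empirical distribution of the $\lambda$ children, and fix $k\ge2$. Under *truncation selection*, $\nu_{g+1}$ is uniform on the best $\mu=\lambda/k$ children, where $\mu$ is an integer. Under *tournament selection*, $k$ is an integer and $\nu_{g+1}$ is the law of the best of $k$ independent draws from $\pi_g$.

For every upper half-line $A$ we have $\nu_{g+1}(A)=H(\pi_g(A))$, with $H(s)=\min(1,ks)$ or $H(s)=1-(1-s)^k$, respectively. In both cases,

$$\nu_{g+1}\le k\pi_g,\qquad H(s)\ge s,\qquad H'(s)\ge k(1-ks)\ \text{ a.e.} \tag{2}$$

### C. The variance measure

We study $\sigma_g^2=\mathrm E[\operatorname{Var}\nu_g]$. By [1, Eq. (39)], $\mathrm E[\operatorname{Var}\pi_g\mid\nu_g]$ equals $\operatorname{Var}\nu_g$ times the factor (1). Parents and children therefore have the same growth rate. By (2), we also have the rough bound

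$$\mathrm E[\operatorname{Var}\nu_{g+1}\mid\nu_g]\le \tfrac k2(1+\mathrm E\beta^2)\operatorname{Var}\nu_g . \tag{3}$$

### D. Results on the population variance

Define

$$m(p)=2k\,\mathrm E\xi_+^p,\qquad \rho=\inf_{p\ge2}m(p)^{2/p},\qquad \rho_0=\inf_{p>0}m(p)^{2/p}.$$

**Theorem 1:** *Let $0<\rho_-<\rho<\rho_+$. There are positive constants $c,C,\lambda_0$ such that the following hold for all $\lambda\ge\lambda_0$ and all $g\ge0$.*

*(a) For every crossover operator satisfying the assumptions of Section II-A, and for both selection operators,*
$$\sigma_g^2\ge c\,\rho_-^{\,g}.$$

*(b) For SBX, BLX and FR under truncation selection, and for SBX under tournament selection,*
$$\sigma_g^2\le C\rho_+^{\,g}.$$

*The constants depend on the operators, on $\nu_0$ and on $\rho_\pm$, but not on $\lambda$ or $g$.*

An expectation could grow because of rare runs alone. The next theorem concerns typical runs. Section V shows that $\rho_0>1$ exactly when $\rho>1$, and that $\rho_0=\rho$ for BLX.

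**Theorem 2:** *Let $\lambda\to\infty$ and $g=g(\lambda)\to\infty$ with $\ln g=o(\lambda)$. In the setting of Theorem 1(a), $\mathrm P(\operatorname{Var}\nu_g\ge\rho_-^{\,g})\to1$ for every $0<\rho_-<\rho_0$. In the setting of Theorem 1(b), if $\rho_0=\rho$, then $(\operatorname{Var}\nu_g)^{1/g}\to\rho$ in probability.*

Some restriction on $g$ is necessary here. For fixed $\lambda$, a generation eventually occurs in which all sampled parents coincide, and the variance is zero from then on.

## III. Upper Bounds on the Population Variance

We consider one generation $\nu\to\nu'$ and take expectations conditionally on $\nu$. Let $X$ have law $\nu$ and distribution function $F$, and put $\bar F=1-F$. Fix $p\ge2$ with $m(p)<\infty$, and define

$$\psi(w)=\mathrm E(X-w)_+^p,\qquad D=D(\nu)=\mathrm E(X_1-X_2)_+^p=\int F|\psi'|.$$

For $p=2$, $D$ is the variance.

### A. Comparing a child with a competitor

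Put

$$a=2\mathrm E[\xi^p;0\le\xi\le1]+2\mathrm E[\xi^{p-1};\xi>1],\qquad \kappa=2\mathrm E[\xi-\xi^p;0\le\xi\le1],$$

$$\Lambda(w)=\int_w^\infty\big(a+\kappa\bar F(z)\big)|\psi'(z)|\,dz .$$

The integrand is nonincreasing, so $\Lambda$ is convex and nonincreasing. For any random variable $W$,

$$\mathrm E\Lambda(W)=\int \mathrm P(W\le z)\big(a+\kappa\bar F(z)\big)|\psi'(z)|\,dz. \tag{4}$$

**Lemma 1:** *If $W$ is independent of $Y$ and $\mathrm E\Lambda(W)\le aD$, then $k\,\mathrm E(Y-W)_+^p\le m(p)D$.*

*Proof:* Fix $w$ and put $V_i=(X_i-w)_+$. If $\xi>1$, write $Y-w=(X_1-w)+(\xi-1)(X_1-X_2)$. Convexity gives

$$(Y-w)_+^p\le\xi^{p-1}\big[V_1^p+(\xi-1)(X_1-X_2)_+^p\big].$$

The case $\xi<0$ is symmetric. If $0\le\xi\le1$, then

$$(Y-w)_+^p\le(\xi V_1+(1-\xi)V_2)^p=:\xi^pV_1^p+(1-\xi)^pV_2^p+\Gamma(w).$$

The remainder $\Gamma$ vanishes for $w\ge\min(X_1,X_2)$. For smaller $w$, convexity of $x^{p-1}$ gives

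$$-\Gamma'(w)\le p(\xi-\xi^p)V_1^{p-1}+p\big((1-\xi)-(1-\xi)^p\big)V_2^{p-1}.$$

Since the parents are independent, integration yields $\mathrm E[\Gamma(w);0\le\xi\le1]\le\kappa\int_w^\infty\bar F|\psi'|$. Adding the three ranges of $\xi$, we obtain

$$\mathrm E(Y-w)_+^p\le\Lambda(w)+(2\mathrm E\xi_+^p-a)D .$$

Now average over $w=W$. ∎

We shall use the following consequence of the shape of $\Lambda$. For $u\ge v$, $s\ge0$ and $\tilde s=\min(s,1)$,

$$\Lambda(v+s(u-v))\le\tilde s\Lambda(u)+(1-\tilde s)\Lambda(v). \tag{5}$$

### B. Truncation selection with SBX, FR and wide BLX

**Proposition 1:** *Suppose that $\mathrm E|\beta|\ge1$, that $\mathrm P(|\beta|\le1)\le\frac12$, and that the density of $|\beta|$ is nondecreasing on $[0,1]$. Under truncation selection,*

$$\mathrm E D(\nu')\le(1-2/\lambda)\,m(p)\,D(\nu).$$

The assumptions hold for SBX, for BLX with $\alpha\ge\frac12$, and for FR. For FR, the density $f$ of $\beta$ is convex on $(-\infty,1]$, so $f(x)+f(-x)$ is nondecreasing on $[0,1]$.

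*Proof:* Let $y_1,\dots,y_\lambda$ be the children, and let $w_j$ be the better child of mating $j$. Since $\mu\le\lambda/2$, a nonincreasing function has no larger average over the best $\mu$ children than over the $w_j$. With (2), this gives

$$D(\nu')\le\frac k\lambda\sum_{i=1}^{\lambda}\frac2\lambda\sum_{j=1}^{\lambda/2}(y_i-w_j)_+^p .$$

A term vanishes if child $i$ belongs to mating $j$. Hence $\mathrm ED(\nu')\le k(1-2/\lambda)\mathrm E(Y-W)_+^p$, where $W=v+t(u-v)$ comes from an independent mating and $t=(1+|\beta|)/2$.

Put $b=\mathrm E\min(|\beta|,1)$, so that $\mathrm E\min(t,1)=(1+b)/2$. The distribution functions of $u$ and $v$ are $F^2$ and $2F-F^2$. By (4) and (5),

$$\mathrm E\Lambda(W)\le\int F(1-b\bar F)(a+\kappa\bar F)|\psi'|.$$

This is at most $aD$ if $\kappa\le ab$. The assumptions give $b\ge\frac34$ and $\kappa\le\mathrm P(|\beta|\le1)\le\frac12$. Since $\mathrm Et\ge1$, they also give

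$$a\ge\mathrm E[t^{p-1}\min(t,1)]\ge\mathrm Et^{p-1}-\mathrm E(1-t)_+\ge1-\tfrac{1-b}2\ge\tfrac78 .$$

Thus $ab\ge\frac{21}{32}>\kappa$, and Lemma 1 applies. ∎

### C. Truncation selection with narrow BLX

Here we use a different measure of spread. Let $c(\nu)$ be the midpoint between the mean of $\nu$ and the minimum of its support, and put $\Psi=\Psi(\nu)=\mathrm E(X-c(\nu))_+^p$.

**Proposition 2:** *For BLX with $\alpha\le1$, truncation selection and $p\ge3$,*

$$\mathrm E\Psi(\nu')\le\big(m(p)^{1/p}+2\mu^{-1/p}\big)^p\,\Psi(\nu).$$

*Proof:* Translate so that the minimum of the support is $0$, and let $\bar x=\mathrm EX$. Then $c(\nu)=\bar x/2$. Since $\bar x/2=\mathrm E(X-\bar x/2)\le\Psi^{1/p}$, we have

$$\bar x\le\|X\|_p\le2\Psi^{1/p}. \tag{6}$$

We first show that

$$\mathrm E(Y-\bar x)_+^p\le2\,\mathrm E\xi_+^p\;\Psi. \tag{7}$$

For $1<\xi\le2$ we have $Y-\bar x\le\xi X_1-\bar x\le\xi(X_1-\bar x/2)$. The range $-1\le\xi<0$ is symmetric. These two ranges contribute at most $2\mathrm E[\xi^p;\xi>1]\Psi$.

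Conditionally on $0\le\xi\le1$, the weight $\xi$ is uniform. For $A,B\ge0$,

$$\begin{aligned}(p+1)\int_0^1(sA+(1-s)B)^pds&=A^p+B^p+AB\,\frac{A^{p-1}-B^{p-1}}{A-B}\\&\le A^p+B^p+\tfrac{p-1}2\big(A^{p-1}B+AB^{p-1}\big).\end{aligned}$$

The inequality is the trapezoid bound for the convex function $x^{p-2}$, and the case $A=B$ follows by continuity. Apply it to two independent copies of $V=(X-\bar x)_+$. As $\mathrm EV\le\bar x$ and $(X-\bar x/2)_+^p\ge V^p+\frac p2\bar xV^{p-1}$, we get

$$\mathrm E\big[(Y-\bar x)_+^p\mid0\le\xi\le1\big]\le\tfrac2{p+1}\,\mathrm E\big[V^p+\tfrac p2\bar xV^{p-1}\big]\le\tfrac2{p+1}\Psi .$$

This proves (7).

Let $\bar y$ be the mean of all children. Every discarded child is at most the minimum $q'$ of the support of $\nu'$. If $\bar x'$ is the mean of $\nu'$, then $\bar y\le\bar x'/k+(1-1/k)q'\le c(\nu')$, because $k\ge2$. Consequently,

$$\Psi(\nu')\le\frac k\lambda\sum_i\big[(y_i-\bar x)_++(\bar x-\bar y)_+\big]^p .$$

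Crossover preserves the sum of each pair, so $\bar y$ is the mean of $\lambda$ independent copies of $X\ge0$. By (6),

$$\mathrm E(\bar x-\bar y)_+^p\le\bar x^{\,p-2}\,\mathrm EX^2/\lambda\le2^p\Psi/\lambda .$$

Minkowski's inequality and (7) finish the proof. ∎

### D. Tournament selection with SBX

A tournament can be won by a child that is worse than every parent. The main task is to bound the effect of such winners.

**Proposition 3:** *For SBX, tournament selection and $2\le p<\eta+1$, there is a constant $C'$, independent of $\nu$ and $\lambda$, such that*

$$\mathrm ED(\nu')\le\big(m(p)+C'/\lambda\big)D(\nu).$$

*Proof:* The law $\nu'$ is at most $k\pi$, where $\pi$ is the distribution of the children. It also stochastically dominates the better of two draws from $\pi$. Hence

$$D(\nu')\le k\lambda^{-3}\sum_{i,j,l}\big(y_i-\max(y_j,y_l)\big)_+^p .$$

At most a fraction $6/\lambda$ of the triples fail to come from three different matings. By Minkowski's inequality, each such term has expectation at most $\mathrm E|y_i-y_j|^p\le2(1+2\|\xi\|_p)^pD$. By Lemma 1, it remains to prove $\mathrm E\Lambda(W)\le aD$ for $W=\max(Y_1,Y_2)$, where

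$$Y_i=v_i+\xi_i\Delta_i,\qquad\Delta_i=u_i-v_i,$$

come from two independent matings. Ties between samples from $\nu$ are broken by independent random labels, and $\prec$ denotes the resulting order.

*Step 1: Three cases.* For SBX, $\mathrm P(\xi<0)=\frac14$ and $\mathrm E[\min(\xi,1)\mid\xi\ge0]=\frac23$. In each case we find a function to use in place of $\mathrm P(W\le z)$ in (4).

With probability $\frac9{16}$, both $\xi_i$ are nonnegative. Bound $W$ below by the child of the pair that does not contain the worst of the four parents. This pair is uniformly distributed among the pairs of the best three. By (5), these three receive the weights $\frac29,\frac39,\frac49$ in increasing order. The resulting function is $\frac19(12F^2\bar F^2+20F^3\bar F+9F^4)$.

With probability $\frac6{16}$, exactly one $\xi_i$ is nonnegative. Using that child gives $\frac23F^2+\frac13(2F-F^2)=F-\frac13F\bar F$.

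With probability $\frac1{16}$, both are negative. Put $v_0=\min(v_1,v_2)$, which has distribution function $1-\bar F^4$, and use

$$\Lambda(W)\le\Lambda(v_0)+(a+\kappa)\big(\psi(W)-\psi(v_0)\big)_+ .$$

The three cases combine through the identity

$$(12F^2\bar F^2+20F^3\bar F+9F^4)+(6F-2F\bar F)+(1-\bar F^4)=16F(1-\bar F/2).$$

With $G=\int F\bar F|\psi'|$ and $\mathcal E=\mathrm E[(\psi(W)-\psi(v_0))_+\mid\xi_1,\xi_2<0]$, it follows that

$$\mathrm E\Lambda(W)\le aD+\Big(\kappa-\frac a2\Big)G+\frac{a+\kappa}{16}\,\mathcal E. \tag{8}$$

*Step 2: The bound $\mathcal E\le4G$.* Condition on $\xi_1,\xi_2<0$, and put $c_i=(1+|\xi_i|)^p-1$. Let $x$ be a further independent sample from $\nu$, and define

$$\ell_i=\max(x,u_i)-v_i,\qquad Q_i=\ell_i^p-(\ell_i-\Delta_i)^p .$$

The difference $(x-Y_i)_+^p-(x-v_i)_+^p$ is nondecreasing in $x$, so it is at most $(\ell_i+|\xi_i|\Delta_i)^p-\ell_i^p$. This in turn is at most $c_iQ_i$, because for $0\le s\le1$,

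$$(1+|\xi_i|s)^p-1\le c_is\le c_i\big(1-(1-s)^p\big).$$

Since $W\ge Y_i$ and $v_0\le v_i$ for both $i$, we get $\mathcal E\le\mathrm E\min(c_1Q_1,c_2Q_2)$.

Given $x$, the $Q_i$ are independent with a common tail function $q$, and they are independent of the $c_i$. The Cauchy–Schwarz inequality gives $\int_0^\infty q(s/c_1)q(s/c_2)\,ds\le\sqrt{c_1c_2}\int_0^\infty q^2$. Therefore

$$\mathcal E\le(\mathrm E\sqrt{c_1})^2\;\mathrm E\min(Q_1,Q_2). \tag{9}$$

For the first factor, put $n=\eta+1>2$. Conditionally on $\xi_1<0$, the variable $1+|\xi_1|$ has the law of $(1+U^{-1/n})/2$, with $U$ uniform on $(0,1)$. As $p<n$, the power mean inequality gives $c_1\le((1+U^{-1/2})/2)^2-1$. Substituting $U=s^2$,

$$\mathrm E\sqrt{c_1}\le\int_0^1\sqrt{1+2s-3s^2}\,ds\le\Big(\int_0^1(1+2s-3s^2)\,ds\Big)^{1/2}=1 .$$

For the second factor, write $Q_i=\Delta_i^p+Z_i$. Then $Z_i\ge0$, and $Z_i=0$ if $x\prec u_i$. Exchangeability of three samples gives

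$$I:=\mathrm E[\Delta_1^p;\,u_1\prec x]=\mathrm E[(x-v_1)^p;\,v_1\prec x\prec u_1].$$

Hence $2G=\mathrm E[\psi(v_1)-\psi(u_1)]=\mathrm EZ_1+2I$. Choose the pair with the smaller $u_i$, and apply a union bound to the two members of the other pair. This gives

$$\mathrm E\min(Q_1,Q_2)\le2\mathrm EZ_1+2\mathrm E[\Delta_1^p;\,u_1\prec u_2]\le2\mathrm EZ_1+4I=4G .$$

Together with (9), this proves $\mathcal E\le4G$.

*Step 3: The constants.* By (8), $\mathrm E\Lambda(W)\le aD+\frac14(5\kappa-a)G$. Since $(1+\beta)/2\ge\sqrt\beta$,

$$\kappa\le\tfrac12-\mathrm E[\beta^{p/2};\beta\le1]=\tfrac12-\tfrac n{2n+p}\le\tfrac16 .$$

Also $a+\kappa=\frac12+2\mathrm E[\xi^{p-1};\xi>1]\ge1$. Thus $5\kappa\le a$, as required. ∎

### E. Proof of Theorem 1(b)

Choose $p\ge2$ with $m(p)^{2/p}<\rho_+$. For SBX this forces $p<\eta+1$. For BLX we may take $p>3$, by the direct calculation in Section V-B. Iterate the relevant one of Propositions 1–3. We have $\operatorname{Var}\nu\le\frac12(2D)^{2/p}$, and (6) gives $\operatorname{Var}\nu\le4\Psi^{2/p}$. Jensen's inequality now yields $\sigma_g^2\le C\rho_+^{\,g}$ for all large $\lambda$. ∎

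## IV. Lower Bounds on the Population Variance

We show that crossover first creates a small group of individuals far ahead of the bulk. This group then multiplies for as long as the bulk spreads too slowly.

### A. Choice of constants

Take $r=2$ for Theorem 1(a) and $r=0$ for Theorem 2. Fix $R>0$ with $R^2<\rho$ or $R^2<\rho_0$, respectively. Let $\xi^*\in(1,\infty]$ be the essential supremum of $\xi$. Since $m(p)^{1/p}\to\xi^*$ as $p\to\infty$, we have $R<\xi^*$. For $0<\delta<\frac12$, put

$$J=[\delta,1/\delta],\qquad L=(1-\delta)\xi/R,\qquad m_\delta(p)=2k(1-\delta)\,\mathrm E[L^p;\xi\in J].$$

As $\delta\downarrow0$, $m_\delta(p)$ increases to $m(p)R^{-p}>1$ for every $p\ge r$. Here $m(0)$ means $2k\,\mathrm P(\xi>0)\ge k$. For small $\delta$ we also have $m_\delta(p)\to\infty$ as $p\to\infty$. The sets $\{p\ge r:m_\delta(p)\le1\}$ are then compact and nested, with empty intersection. We can therefore fix $\delta$ with $\min_{p\ge r}m_\delta(p)>1$.

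There are an integer $n_1$ and a number $x\ge1$ such that, for independent copies $(\xi_i,L_i)$,

$$\big(2k(1-\delta)\big)^{n_1}x^r\;\mathrm P\big(\xi_1,\dots,\xi_{n_1}\in J,\ L_1\cdots L_{n_1}\ge x\big)\ge2. \tag{10}$$

This follows from Cramér's change of measure. Let $p_0$ minimize $m_\delta$ on $[r,\infty)$, and reweight the law of $\xi$ in proportion to $L^{p_0}\mathbf 1_J$. Under the new law $\tilde{\mathrm P}$, the mean $\zeta$ of $\ln L$ satisfies $\zeta\ge0$ and $(p_0-r)\zeta=0$. For $x=e^{n_1\zeta}$, the left side of (10) is at least

$$m_\delta(p_0)^{n_1}e^{-p_0\sqrt{n_1}}\;\tilde{\mathrm P}\Big(0\le\sum_{i\le n_1}(\ln L_i-\zeta)\le\sqrt{n_1}\Big).$$

By the central limit theorem, this tends to infinity with $n_1$.

Next fix $0<\varepsilon\le\delta/(8k)$. Let $z_g^-\le z_g\le z_g^+$ be quantiles of $\nu_g$ at the levels $\varepsilon,\frac12,1-\varepsilon$, and define

$$S_g=z_g^+-z_g^-,\qquad\Phi_g=\int(y-z_g)_+^2\,d\nu_g(y),\qquad T_g(s)=\nu_g[z_g+sR^g,\infty).$$

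We take $\varepsilon$ small enough that $S_0>0$.

Choose $C_0$ with $\mathrm P(|\xi|>C_0-1)\le\varepsilon$. Both parents lie in $[z_g^-,z_g^+]$ with probability at least $1-4\varepsilon$, so

$$\mathrm P(Y>z_g+C_0S_g)\le5\varepsilon. \tag{11}$$

Put $K_0=(C_0+1/\delta)/\delta^2$. If $X_1-z_g\ge K_0S_g$, $X_2\in[z_g^-,z_g^+]$ and $\xi\in J$, then

$$Y-z_g\ge\xi(X_1-z_g)-S_g/\delta\ge C_0S_g+(1-\delta)\xi(X_1-z_g). \tag{12}$$

For $0<\omega\le\varepsilon$, call generation $g$ *$\omega$-regular* if $|\pi_g(A)-\mathrm P(Y\in A)|\le\omega$ for every half-line $A$, where $Y$ is a child of $\nu_g$. In such a generation, (2), (11) and $6k\varepsilon<\frac12$ give

$$z_{g+1}\le z_g+C_0S_g. \tag{13}$$

The Dvoretzky–Kiefer–Wolfowitz inequality [19] states that the empirical distribution function of $j$ independent, identically distributed samples has uniform error above $\omega$ with probability at most $2e^{-2j\omega^2}$. Apply it to the first children and to the second children of the matings. Whatever the past, a generation fails to be $\omega$-regular with probability at most $4e^{-\lambda\omega^2}$.

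The next two lemmas are deterministic. With the constants above fixed, they hold uniformly over all starting distributions, so they can be applied from any generation.

### B. Creating a lead

**Lemma 2:** *For every $K>0$ there are $N_0\ge1$ and $c_0,\omega_0>0$ with the following property. If $S_0=1$ and the first $N_0$ generations are $\omega_0$-regular, then $T_{N_0}(K)\ge c_0$.*

*Proof:* Suppose first that $\xi^*=\infty$. If $X_1\ge z_0^+$, $X_2\le z_0^-$ and $\xi\ge1+C_0+KR$, then $Y\ge z_1+KR$ by (13). This event has probability at least $\varepsilon^2\,\mathrm P(\xi\ge1+C_0+KR)>0$. Since $H(s)\ge s$, we may take $N_0=1$.

Now let $\xi^*<\infty$, and fix $R_1$ with $\max(1,R)<R_1<\xi^*$. We follow a nearly fastest line of descent and show that the median falls behind it.

For a small $\varepsilon_1<\varepsilon$, choose $\bar\xi\ge R_1$ with $\mathrm P(\xi>\bar\xi)=\varepsilon_1$. Let $q_g$ be an $\varepsilon_1$-quantile of $\nu_g$, and let $b_0$ be a $(1-\varepsilon_1)$-quantile of $\nu_0$. Define

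$$\Delta_g=b_g-q_g,\qquad b_{g+1}=q_g+\bar\xi\Delta_g,\qquad w_g(s)=\nu_g(b_g-s,\infty).$$

Then $\Delta_0\ge1$. Below, $o(1)$ denotes errors that tend uniformly to zero as $\varepsilon_1\to0$, for $\omega_0\le\varepsilon_1$ and any fixed number of generations.

Write a child as $Y=v+\xi(u-v)$. If $v\ge q_g$, $u\le b_g-s$ and $\xi\le\xi'$ with $\xi'\ge1$, then

$$Y\le q_g+\xi'(\Delta_g-s). \tag{14}$$

Taking $\xi'=\bar\xi$ and using (2), we obtain for $s\ge0$

$$w_{g+1}(R_1s)\le2k\,w_g(s)+o(1). \tag{15}$$

In particular, $w_g(0)=o(1)$. Thus, outside an event of probability $o(1)$, we have $v\ge q_g$, $u\le b_g$ and $\xi\le\bar\xi$. Let $0<\gamma<R_1-1$. Outside that event, (14) shows that $Y>b_{g+1}-\min(s,\gamma\Delta_g)$ requires both $u>b_g-s$ and $\xi>\bar\xi-\gamma$. These two events are independent, so

$$w_{g+1}\big(\min(s,\gamma\Delta_g)\big)\le\chi(\gamma)\,w_g(s)+o(1),\qquad\chi(\gamma):=2k\,\mathrm P(\xi>\xi^*-\gamma). \tag{16}$$

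Because $\xi$ has a density, $\chi(\gamma)\to0$ as $\gamma\to0$.

Choose, in this order:

1. $\gamma_0\in(0,\min(1,R_1-1))$ with $\chi(\gamma_0)\le\frac14$;
2. an integer $i\ge1$ with $\gamma_0R_1^i>R^{i+1}$;
3. $\gamma\in(0,\gamma_0]$ with $\chi(\gamma)(2k)^i\le\frac14$;
4. an integer $j\ge1$ with $\gamma(\gamma_0R_1^i)^j\ge KR^{(i+1)j}$.

Put $N_0=(i+1)j$. Take $\varepsilon_1$ so small that the errors accumulated in $N_0$ generations are below $\frac14$.

Inequality (16) with $\gamma_0$ and $s=\infty$ gives $w_{g+1}(\gamma_0\Delta_g)<\frac12$. Hence $q_{g+1}\le z_{g+1}\le b_{g+1}-\gamma_0\Delta_g$, and so $\Delta_g\ge\gamma_0^g$ for $g\le N_0$.

Now apply (16) $j$ times with $\gamma$ and $s=\gamma\gamma_0^j$, and then apply (15) $ij$ times. The result is

$$w_{N_0}\big(\gamma\gamma_0^jR_1^{ij}\big)\le\big(\chi(\gamma)(2k)^i\big)^j+o(1)<\tfrac12 .$$

Therefore $b_{N_0}\ge z_{N_0}+KR^{N_0}$.

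Finally, $X_1\ge b_g$, $X_2\le q_g$ and $\xi\ge\bar\xi$ imply $Y\ge b_{g+1}$. Thus $\nu_{g+1}[b_{g+1},\infty)\ge\varepsilon_1^2\,\nu_g[b_g,\infty)-\omega_0$. For small $\omega_0$, we conclude that $T_{N_0}(K)\ge\frac12\varepsilon_1^{2N_0+1}$. ∎

### C. Amplifying the lead

**Lemma 3:** *For every $B>0$ there are $N$ and $\omega>0$ with the following property. If $S_0>0$ and the first $N$ generations are $\omega$-regular, then $S_g\ge R^gS_0$ for some $1\le g\le N$, or else $r=2$ and $\Phi_N\ge BR^{2N}S_0^2$.*

*Proof:* Rescale so that $S_0=1$, and assume $S_g\le R^g$ for all $g\le N$. Let $s\ge K_1:=\max(2,K_0/(\delta R))$, and put $A=[z_{g+1}+sR^{g+1},\infty)$ for $g<N$.

The set $A$ lies above $z_{g+1}^+$, so $\pi_g(A)\le\nu_{g+1}(A)\le\varepsilon$. By (2), $\nu_{g+1}(A)\ge k(1-k\varepsilon)\pi_g(A)$.

By (12) and (13), a child belongs to $A$ if one parent has weight $\xi\in J$ and is at least $z_g+(s/L)R^g$, while the other lies in $[z_g^-,z_g^+]$. The two choices of the leading parent give disjoint events. Since $(1-k\varepsilon)(1-2\varepsilon)\ge1-\delta$, we obtain

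$$T_{g+1}(s)\ge2k(1-\delta)\,\mathrm E[T_g(s/L);\xi\in J]-k\omega .$$

Iterate this $n_1$ times and use (10). For $s\ge K:=K_1\max(1,1/(\delta R))^{n_1}$, this gives

$$x^r\,T_{g+n_1}(xs)\ge2T_g(s)-O(\omega).$$

Apply Lemma 2 with this $K$, and put $N=N_0+jn_1$. If $\omega$ is small enough in terms of $j$, then

$$x^{rj}\,T_N(x^jK)\ge2^{j-1}c_0 .$$

For $r=0$ and large $j$, this contradicts $T_N\le1$. For $r=2$ it gives $\Phi_N\ge2^{j-1}c_0K^2R^{2N}$, which is at least $BR^{2N}$ for large $j$. ∎

### D. Proof of Theorem 1(a)

Take $r=2$ and $\rho_-<R^2<\rho$. Choose $B$ with $m_\delta(2)(1-K_0^2/B)>1$, and put

$$\mathcal V_g=\max(\Phi_g,\,BS_g^2).$$

We claim that from every state there is a stopping time $1\le\tau\le N$ with

$$\mathrm E[R^{-2\tau}\mathcal V_\tau]\ge(1-o(1))\mathcal V_0, \tag{17}$$

where $o(1)\to0$ as $\lambda\to\infty$, uniformly in the state.

The case $\mathcal V_0=0$ is trivial. If $\mathcal V_0=BS_0^2>0$, stop at the first $g\ge1$ with $\mathcal V_g\ge R^{2g}\mathcal V_0$, or at $N$ if there is no such $g\le N$. Lemma 3 then gives (17).

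If $\mathcal V_0=\Phi_0>BS_0^2$, take $\tau=1$. Condition on one mating. By (11) and Chebyshev's inequality, with probability $1-o(1)$ at most $6\varepsilon\lambda$ children exceed $z_0+C_0S_0$. On this event $z_1\le z_0+C_0S_0$. Moreover, by (2), each child above that level has selection weight at least $k(1-6k\varepsilon)/\lambda$. Summing over the children described in (12),

$$\begin{aligned}\mathrm E\Phi_1&\ge(1-o(1))\,2k(1-6k\varepsilon)(1-2\varepsilon)(1-\delta)^2\,\mathrm E[\xi^2;\xi\in J]\,\big(\Phi_0-K_0^2S_0^2\big)\\&\ge(1-o(1))\,R^2m_\delta(2)(1-K_0^2/B)\,\Phi_0 .\end{aligned}$$

This proves (17).

Since $\tau\ge1$ and $\rho_-<R^2$, (17) gives $\mathrm E[\rho_-^{-\tau}\mathcal V_\tau]\ge\mathcal V_0$ for large $\lambda$. Concatenate these stopping times until the generation number first reaches or exceeds $g$. This takes at most $g$ stages and ends in $[g,g+N]$. Optional stopping yields

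$$\mathcal V_0\le\sum_{h=g}^{g+N}\rho_-^{-h}\,\mathrm E\mathcal V_h .$$

From $\operatorname{Var}\nu=\mathrm E(X_1-X_2)_+^2$ we get $\operatorname{Var}\nu_h\ge\max(\Phi_h/2,\,\varepsilon^2S_h^2)$. Together with (3), this bounds the sum by a constant times $\rho_-^{-g}\sigma_g^2$. As $\mathcal V_0>0$, the proof is complete. ∎

### E. Proof of Theorem 2

Take $r=0$ and $\rho_-<R^2<\rho_0$. The first $g+N$ generations are all $\omega$-regular with probability at least $1-4(g+N)e^{-\lambda\omega^2}\to1$. On that event, repeated use of Lemma 3 gives an $h\in[g,g+N]$ with $\operatorname{Var}\nu_h\ge\varepsilon^2R^{2h}S_0^2$.

By (3) and Markov's inequality, $\max_{g\le h\le g+N}\operatorname{Var}\nu_h\le g\operatorname{Var}\nu_g$ with probability $1-O(1/g)$. This proves the first assertion. The second follows from the first, Theorem 1(b) and Markov's inequality. ∎

## V. Growth Factors of the Standard Operators

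The function $m$ is lower semicontinuous, and $m(p)^{1/p}\to\xi^*>1$. Hence $\rho>1$ exactly when $m(p)>1$ for all $p\ge2$. For $0<p<2$,

$$m(p)=k\,\mathrm E[\xi_+^p+(1-\xi)_+^p]\ge k\min(1,2^{1-p})>1 .$$

It follows that $\rho_0>1$ if and only if $\rho>1$.

### A. SBX-$\eta$

Put $n=\eta+1$ and $s=p/n$. The moment $m(p)$ is finite exactly when $s<1$. The variable $n\ln\beta$ has density $\frac12e^{-|y|}$, so

$$m(p)\ge k\,\mathrm E\Big(\frac{1+\beta}2\Big)^p\ge k\,\mathrm E\beta^{p/2}=\frac k{1-s^2/4}.$$

The function $s^{-1}\ln\big(k/(1-s^2/4)\big)$ decreases on $(0,1]$, since $s^2$ times its derivative is at most $\frac23-\ln2<0$. Therefore

$$\rho\ge\rho_0\ge(4k/3)^{2/(\eta+1)}>1. \tag{18}$$

For fixed $s<1$, dominated convergence gives $m(sn)\to k/(1-s^2/4)$ as $n\to\infty$. Letting $s\uparrow1$ shows that (18) is asymptotically sharp:

$$\ln\rho\sim\frac{2\ln(4k/3)}{\eta}\qquad(\eta\to\infty). \tag{19}$$

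### B. BLX-$\alpha$

Direct integration gives

$$m(p)=\frac{A(1+\alpha)^p}{p+1},\qquad A=\frac{2k(1+\alpha)}{1+2\alpha}\ge2 .$$

The derivative of $p^{-1}\ln m(p)$ has the sign of $\ln\frac{p+1}A-\frac p{p+1}$. This expression increases to infinity with $p$ and is negative at $p=3$. It thus has a unique positive zero $p^*>3$, and

$$\rho=\rho_0=(1+\alpha)^2\exp\Big(-\frac2{p^*+1}\Big). \tag{20}$$

If $\alpha\le e^{1/3}-1$, the minimum of $m$ on $[2,\infty)$ is attained at $p+1=1/\ln(1+\alpha)$ and equals $2ke\ln(1+\alpha)/(1+2\alpha)$. For larger $\alpha$ the minimum is $m(2)>1$. Let $\alpha_c(k)$ be the unique solution in $(0,e^{1/3}-1)$ of

$$2ke\,\ln(1+\alpha)=1+2\alpha .$$

Then $\alpha_c(2)\approx0.121$, and $\alpha_c(k)\sim1/(2ek)$ for large $k$.

**Corollary 1:** *Fix $\alpha>0$ and let $\lambda$ be sufficiently large. If $\alpha>\alpha_c(k)$, the expected variance under BLX-$\alpha$ grows exponentially for both selection operators. If $\alpha<\alpha_c(k)$ and truncation selection is used, it decays exponentially, and the population mean converges almost surely to a finite limit.*

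*Proof:* We have $\rho>1$ in the first case and $\rho<1$ in the second, so the statements about the variance follow from Theorem 1. By (2), the means $\bar x_g$ of $\nu_g$ satisfy

$$\mathrm E(\bar x_{g+1}-\bar x_g)^2\le k\,\mathrm E(Y-\bar x_g)^2=2k\,\mathrm E\xi^2\,\sigma_g^2 .$$

Hence $\sum_g\mathrm E|\bar x_{g+1}-\bar x_g|<\infty$ in the second case. ∎

### C. FR-$d$

Since $\mathrm E|\beta|\ge1$, Jensen's inequality gives $m(p)\ge k\,\mathrm E((1+|\beta|)/2)^p\ge k$ for $p\ge1$. Thus $\rho>1$ for every $d>0$. Like SBX, fuzzy recombination has the postulated exponential growth for every parameter value and both selection operators, provided that the population is large enough.

## VI. Flat versus Linear Fitness Landscapes

Selection is usually expected to reduce the variance. On a slope, it can produce long-run growth where crossover alone produces decay. By (1), BLX-$\alpha$ contracts in a flat landscape for every population size if $\alpha<(\sqrt3-1)/2\approx0.366$. By Corollary 1, a large population with $k=2$ expands on a slope throughout the part of this range above $\alpha_c(2)\approx0.121$.

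The rates also differ where both landscapes give growth. For BLX-0.5 with truncation ratio $2$, Eq. (20) gives $\rho\approx1.70$, compared with the limiting flat factor $7/6$. For SBX, the logarithm of the limiting flat factor is of order $\eta^{-2}$, whereas (19) is of order $\eta^{-1}$.

Operators matched in a flat landscape need not be matched on a slope. Table I of [1] pairs SBX-10 with BLX-0.381, both with limiting flat factor about $1.017$. With truncation ratio $2$, Eq. (20) gives $\rho\approx1.46$ for BLX-0.381. For SBX-10, the ranges $\beta\le1$ and $\beta>1$ contribute at most $\frac12$ and exactly $\frac{2047}{2048}$ to $2\mathrm E\xi_+^{10}$. Hence $m(10)<3$ and $\rho<3^{1/5}<1.25$.

## VII. Conclusions

We have extended the variance law of Beyer and Deb from crossover alone to crossover with selection on a linear landscape. For large populations and $k\ge2$, the growth factor is $\inf_{p\ge2}(2k\,\mathrm E\xi_+^p)^{2/p}$ for all three standard operators under truncation selection, and for SBX under tournament selection. Unlike the flat factor, it is not determined by the second moment of the spread factor.

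For BLX and FR under tournament selection only the lower bound has been proved, so the sharpness of $\alpha_c(k)$ for tournaments remains open. The lower bound also gives no practical estimate of the required population size. Coordinate-wise crossover on a slope that is not parallel to an axis is not covered.
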